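\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{asmp}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Reg}{Reg}

\title{Logarithmic Regret for Gradient Descent on Deep Residual Networks,\\ with Applications to Contextual Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Can a network that takes one gradient step per round have logarithmic regret on adversarial data? Deb et al.\ (2023) proposed to achieve this by randomly perturbing the predictions of a wide network. Their bounds cannot hold as stated, and we show that every network in the lazy regime has regret $\Omega(\sqrt T)$ under any preset step sizes. Our main result is that depth removes this obstacle. A linear residual network of depth $O(\log T)$, trained with constant step sizes on randomly perturbed intermediate predictions, has square-loss regret $O(\|w\|^2+\log\det(I+\sum_t x_tx_t^\top)+1)$ against every linear function $w$ of its input features, on every sequence. In dimension $d$ this is the optimal $O(d\log T)$. The bound holds for layerwise training and, with suitable scalings, for ordinary backpropagation. ReLU blocks with normalized steps cost one more logarithm. At fixed depth $L$ the regret exponent of the network is exactly $1/(L+1)$. As the depth grows, its tangent kernel converges to the Bayesian posterior covariance, whatever the order of the data. For contextual bandits with adversarial contexts we obtain $\tilde O(\sqrt{KdT})$ regret from gradient steps alone. Using the gradient norm as a confidence width gives the first-order bound $\tilde O(d\sqrt{L^*}+d^2)$.
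\end{abstract}

\section{Introduction}

In a contextual bandit problem, a learner sees $K$ context vectors in each of $T$ rounds, picks one, and observes a noisy loss for that choice only. When the mean loss is linear, regret of order $\sqrt T$ is attained by algorithms that maintain the inverse covariance matrix of past contexts \cite{aps}. Their neural versions maintain the same matrix, built from the gradients of a wide network \cite{nucb,nts}.

A second route is inverse gap weighting \cite{abelong}. The SquareCB reduction \cite{fr} turns an online regression algorithm with regret $R$ into a bandit algorithm with regret $O(\sqrt{KTR})$. FastCB \cite{fk} gives a version that scales with the loss $L^*$ of the best policy. Online gradient descent (OGD) has $R$ of order $\sqrt T$, and so yields only $T^{3/4}$. Deb, Ban, Zuo, He and Banerjee \cite{deb} proposed to close this gap within gradient descent: perturb the network's prediction at random, descend the averaged loss, and obtain $R=O(\log T)$.

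We prove a theorem of this kind. It needs a different perturbation, and it rests on depth and feature learning.

\subsection{Research Gaps in Neural Online Regression}

\begin{enumerate}
\item \textbf{Second-order algorithms.} Regret $O(d\log T)$ is attained by the Vovk--Azoury--Warmuth forecaster \cite{vovk,aw} and by Online Newton Step \cite{hak}. Kernel versions replace $d\log T$ by a log-determinant \cite{gkv}. All of these use an explicit preconditioning matrix.

\item \textbf{Gradient descent on networks.} Analyses of wide networks reduce to OGD on an almost convex loss and give $O(\sqrt T)$ \cite{chen}. Logarithmic bounds for OGD need further assumptions, such as the structural conditions of \cite{garber}.

\item \textbf{The perturbed network of \cite{deb}.} That paper states $O(\log T)$ regression regret and $\tilde O(\sqrt{KT})$ bandit regret, with no dimension factor and no restriction on the mean loss function. This is impossible. Fix $2T$ distinct contexts, two per round, and let a fair coin decide which context of each pair has loss $0$ and which has loss $1$. Every learner has expected regret $T/2$. Similarly, their analysis concludes that the learner's total square loss is $O(\log T)$, whereas fair-coin labels force $\Omega(T)$. One step that fails is the strong convexity lemma. It bounds $u^\top\nabla^2\cL\,u$ with high probability for a fixed direction $u$, and the bound is then used for all $u$.
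\end{enumerate}

Some measure of dimension must therefore appear. The remaining question is whether gradient descent on a network can match the second-order algorithms. Table~\ref{tab} summarizes the answer.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|l|c|l|}
\hline
Learner & Regret & Update\\ \hline\hline
Second-order methods \cite{vovk,aw,hak} & $O(d\log T)$ & inverse covariance matrix\\ \hline
Lazy network (Theorem~\ref{thm:lazy}) & $\Omega(\sqrt T)$ & gradient step, any preset schedule\\ \hline
Fixed depth $L$ (this work) & $\Theta(T^{1/(L+1)})$ for fixed $d$ & gradient step, constant rates\\ \hline
Depth $O(\log T)$ (this work) & $O(d\log T)$ & gradient step, constant rates\\ \hline
\end{tabular}
\caption{Worst-case square-loss regret against linear functions of bounded norm in dimension $d$.}
\label{tab}
\end{table}

\subsection{Our Contributions}

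\begin{enumerate}
\item \textbf{Logarithmic regret.} Gradient descent on a residual network of depth $O(\log T)$ matches the regret bound of online kernel ridge regression up to constants, on every sequence and at every width (Theorem~\ref{thm:main}). The result extends to backpropagation through a single loss (Theorem~\ref{thm:bp}) and to ReLU blocks (Theorem~\ref{thm:relu}). To our knowledge it is the first valid logarithmic regret bound for a gradient-trained network on arbitrary sequences.

\item \textbf{Lower bounds.} Lazy training has regret $\Omega(\sqrt T)$ in dimension one or two (Theorem~\ref{thm:lazy}). Feature learning thus gives an exponential improvement even for linear targets. For our network, the exponent $1/(L+1)$ cannot be improved by retuning the rates (Theorem~\ref{thm:depth}).

\item \textbf{The tangent kernel learns the posterior.} Across many layers, the gradient steps add up to the Riccati recursion of recursive least squares (Theorem~\ref{thm:ric}).

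\item \textbf{Contextual bandits.} We obtain a $\sqrt{KT}$ bound (Theorem~\ref{thm:sq}) and a first-order bound (Theorem~\ref{thm:ucb}) for adaptively chosen contexts. The second algorithm resembles NeuralUCB, but its bonus is the plain gradient norm.
\end{enumerate}

We do not improve on the regret or running time of second-order algorithms: a round costs $O(Lm^2)$ operations at width $m$. What is new is that gradient descent attains their guarantees.

\section{Neural Online Regression: Setting and Formulation}

\textbf{Problem Formulation:} In round $t$ the learner receives $x_t\in\R^m$ with $\|x_t\|\le1$, predicts $\hat y_t$, and then sees $y_t\in[-1,1]$. The sequence is arbitrary. The vector $x_t$ may be a raw context or its image under any frozen feature map, such as a wide random layer. The regret against $w\in\R^m$ is
\[
R(T;w)=\sum_{t=1}^T(y_t-\hat y_t)^2-\sum_{t=1}^T(y_t-\ip{w}{x_t})^2 .
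\]

\textbf{Neural Architecture:} The network has hidden states $h_l\in\R^m$ and running outputs $f_l\in\R$:
\begin{equation}\label{eq:net}
h_0=x,\quad f_0=0,\qquad h_l=W_lh_{l-1},\quad f_l=f_{l-1}+\ip{v_l}{h_{l-1}}\qquad(l=1,\dots,L).
\end{equation}
It starts from $W_l=I$ and $v_l=0$, so all residual branches $(W_l-I,v_l)$ start at zero. The prediction $\hat y$ is $f_L$ clipped to $[-1,1]$. Write $r_l=y-f_l$.

\textbf{Perturbation and Training:} Let $\varepsilon$ be uniform on $\{\pm1\}^m$. The perturbed prediction at depth $l$ is $f_l+\ip{\varepsilon}{h_l}$, and its averaged loss is
\[
\cL_l=\tfrac12\E_\varepsilon\big(y-f_l-\ip{\varepsilon}{h_l}\big)^2=\tfrac12r_l^2+\tfrac12\|h_l\|^2 .
\]
An average over the rows of a Hadamard matrix and their negatives gives exactly the same value. In each round, all layers simultaneously take one gradient step, layer $l$ on $\cL_l$ with a constant rate $\eta_l$:
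\begin{equation}\label{eq:upd}
v_l\leftarrow v_l+\eta_l\,r_l\,h_{l-1},\qquad W_l\leftarrow W_l-\eta_l\,h_lh_{l-1}^\top .
\end{equation}

\begin{remark}
The perturbation in \cite{deb} is proportional to $\ip{\varepsilon}{\theta-\theta_0}$, where $\theta$ is the parameter vector. It does not depend on the input and averages to weight decay. Ours depends on the input, and it is the only reason that $W_l$ moves in \eqref{eq:upd}.
\end{remark}

\textbf{Notation:} Norms are Euclidean or spectral, and $\log$ is natural. We omit the round index when it is clear. Let
\[
V=\sum_{t=1}^Tx_tx_t^\top,\qquad \Gamma(\eta)=\log\det(I+\eta V).
\]
The quantity $\Gamma(\eta)$ depends only on the kernel matrix $[\ip{x_s}{x_t}]$. Up to a logarithmic factor it is the effective dimension of \cite{nucb}. If the inputs span $d$ dimensions, then $\Gamma(\eta)\le d\log(1+\eta T)$. With $M_l=W_l\cdots W_1$ and $M_0=I$, put
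\[
P=\sum_{l=1}^L\eta_lM_{l-1}^\top M_{l-1},\qquad\text{so that}\qquad x^\top Px'=\sum_{l=1}^L\eta_l\ip{\nabla_{v_l}f_L(x)}{\nabla_{v_l}f_L(x')}.
\]
Thus $P$ is the tangent kernel of the read-out weights. We write $P_t$ for its value at the start of round $t$.

\section{Neural Online Regression: Regret Bounds}

\begin{theorem}[\textbf{Regret bound}]\label{thm:main}
Let $0<\eta\le1/8$, $\rho\ge2$ and $\eta_l=\eta\rho^{\,l-L}$. The following hold for every sequence and every $w\in\R^m$.
\begin{enumerate}
\item[(a)] If $\rho=2$ and $L\ge1+\log_2T$, then
\[
R(T;w)\le\frac{\|w\|^2}{\eta}+48\,\Gamma(\eta)+1 .
\]
\item[(b)] For any $L\ge1$, if the inputs span $d\ge1$ dimensions and $\rho=1/\eta=8T^{1/(L+1)}$, then
\[
R(T;w)\le8\,T^{1/(L+1)}\big(\|w\|^2+16Ld\big).
\]
\end{enumerate}
\end{theorem}

\emph{Proof sketch.} A single layer pays $\|w\|^2/\eta$ for bias and $\eta\sum_t\|x_t\|^2$ for noise, which forces $\sqrt T$. Depth separates the two terms in three steps. The full proof is in Appendices~\ref{app:pre} and~\ref{app:reg}.
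\begin{enumerate}
\item \textbf{Hidden states are residuals.} For each $u$, the number $\ip{u}{h_l}$ is exactly the error that the first $l$ layers would make had they been trained on the labels $\ip{u}{x_t}$. So the part of a target $\ip{w}{x}$ that these layers have not yet learned is $\ip{w}{h_l}$. This is a linear function of the next layer's input, with the same $w$.

\item \textbf{Only the fastest layer pays for bias.} By Step 1, the energy identities of the layers telescope. The regret is at most $\|w\|^2/\eta_L$ plus a constant times $\sum_{t}\sum_l\eta_l\|h_{l-1}\|^2$.

\item \textbf{Each layer limits the noise of the next.} Apply Step 2 to the labels $\ip{u}{x_t}$. This bounds $\sum_t\|h_l\|^2$ by $2d/\eta_l$. The next layer can then use twice the rate at a cost of only $O(d)$. After $\log_2T$ layers, the rate has risen from $1/T$ to a constant. \qed
\end{enumerate}

\begin{remark}
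No algorithm improves on the order $d\log T$ in general \cite{vovk}. Part (a) does not depend on the width $m$. For a kernel with $\Gamma(\eta)=O((\eta T)^{1/b})$, tuning $\eta$ gives regret $O(T^{1/(b+1)})$ against its unit ball.
\end{remark}

\subsection{Regret Bounds for Backpropagation and ReLU Blocks}

In \eqref{eq:upd}, no gradient passes from one layer to those below it. The next theorem removes this restriction, so that the learner is OGD with step size one on a single averaged loss.

\begin{theorem}[\textbf{Backpropagation}]\label{thm:bp}
Take the rates of Theorem~\ref{thm:main} and let $0<\gamma\le(500L^2T^2)^{-(L+1)}$. Parametrize the network by $(W_l-I,v_l)=(\eta_l/\gamma^l)^{1/2}\theta_l$. Starting from $\theta=0$, run
\[
\theta\leftarrow\theta-\nabla_\theta\sum_{l=1}^L\gamma^l\cL_l .
\]
On every sequence, each prediction is within $1/(4T)$ of the prediction under \eqref{eq:upd}. Hence both bounds of Theorem~\ref{thm:main} hold after adding $1$.
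\end{theorem}

The proof is a separation of scales, and it needs these very unequal loss weights. We make no claim for equal weights.

Next let $\psi_l(h)=(\mathrm{ReLU}(G_lh),\mathrm{ReLU}(-G_lh))$, where $G_l$ is any frozen matrix with orthonormal columns. Replace \eqref{eq:net} by
\[
h_l=h_{l-1}+U_l\psi_l(h_{l-1}),\qquad f_l=f_{l-1}+\ip{v_l}{\psi_l(h_{l-1})},
\]
starting from $U_l=0$ and $v_l=0$.

\begin{theorem}[\textbf{ReLU blocks}]\label{thm:relu}
Take $\eta_l$ and $L$ as in Theorem~\ref{thm:main}(a). Let $(U_l,v_l)$ take a gradient step on $\cL_l$ with rate $\mu\eta_l$, where $1/\mu=\max\{1,\,4L\sum_j\eta_j\|h_{j-1}\|^2\}$. Then, on every sequence and for every $w$,
\[
R(T;w)\le\frac{2\|w\|^2}{\eta}+192L\,\Gamma(\eta)+2L .
\]
\end{theorem}

\subsection{Lower Bounds}

In the lazy regime the tangent kernel $k$ stays fixed. A network with zero initial output then evolves by
\begin{equation}\label{eq:lazy}
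F_1=0,\qquad F_{t+1}=F_t+\eta_t\,(y_t-F_t(x_t))\,k(x_t,\cdot),
\end{equation}
where $\eta_t\ge0$ now denotes the step size of round $t$. The predictions may be clipped to $[-1,1]$.

\begin{theorem}[\textbf{Lazy training}]\label{thm:lazy}
The rule \eqref{eq:lazy} has regret $\Omega(\sqrt T)$ against some $\|w\|\le1$, with an absolute constant, in each of the following cases.
\begin{enumerate}
\item[(a)] $m=1$, the kernel is arbitrary, and the step sizes are fixed in advance.
\item[(b)] $m=2$, $k(x,x')=x^\top Qx'$ for any $Q\succ0$, and $\eta_t$ is any function of the past and of $x_t$. Here the bound is in expectation, and the labels have conditional mean $\ip{w}{x_t}$.
\end{enumerate}
\end{theorem}

\begin{theorem}[\textbf{The depth exponent is tight}]\label{thm:depth}
Let $T\ge2$ and $\eta_1,\dots,\eta_L\in(0,1]$. Take $m=1$, $x_t=1$, and independent labels in $\{\pm1\}$ with mean $1/2$. Then the rule \eqref{eq:upd} has
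\[
\E R(T;1/2)\ge\frac{T^{1/(L+1)}}{32L}.
\]
\end{theorem}

So this network needs depth $\Omega(\log T/\log\log T)$ for polylogarithmic regret.

\subsection{The Tangent Kernel Learns the Posterior Covariance}

Let $\tau_l=\eta_1+\dots+\eta_l$ and $\tau=\tau_L$. Under the prior $w\sim N(0,\tau I)$ and unit Gaussian noise, the posterior covariance before round $t$ is
\[
\Sigma_t=\Big(\tau^{-1}I+\sum_{s<t}x_sx_s^\top\Big)^{-1}.
\]

\begin{theorem}[\textbf{Posterior tracking}]\label{thm:ric}
Suppose that $\tau\le\omega$, $\eta_1\le\omega/T$, and $\eta_l\le\omega\tau_l$ for $l\ge2$, where $\omega(\Gamma(\tau)+1)\le1/200$. Put $\epsilon=128\,\omega(\Gamma(\tau)+1)$. Under \eqref{eq:upd},
\[
e^{-\epsilon}\Sigma_t\preceq P_t\preceq e^{\epsilon}\Sigma_t\qquad\text{for all }t\le T+1 .
\]
Moreover, if $f_L(x)=\ip{w_t}{x}$ is the function computed in round $t$, then
\[
w_{t+1}=w_t+(y_t-\ip{w_t}{x_t})\,C_tx_t\qquad\text{for some matrix with}\quad(1-\omega)P_t\preceq C_t\preceq P_t .
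\]
\end{theorem}

The second display is an approximate online Newton step. The conditions on the rates are met by $\tau_l=\omega(1+\omega)^{l-L}$ with $L=1+\lceil\log T/\log(1+\omega)\rceil$. In dimension $d$, accuracy $\epsilon$ therefore needs depth $O(d\log^2T/\epsilon)$. The limit $\Sigma_t$ does not depend on the order of the data, although each example is seen only once.

\section{Neural Contextual Bandits: Formulation and Regret Bounds}

In round $t$, an adaptive adversary offers $x_{t,1},\dots,x_{t,K}$ from a set $\mathcal X$ in the unit ball of $\R^m$. The learner picks one, called $x_t$, and observes its loss $y_t\in[0,1]$.

\begin{asmp}[\textbf{Realizability}]\label{as}
There is $w$ with $\|w\|\le B$ such that, given the past, the loss of each offered $x$ has mean $\ip{w}{x}$.
\end{asmp}

Define
\[
L^*=\sum_{t=1}^T\min_i\ip{w}{x_{t,i}},\qquad \Reg(T)=\sum_{t=1}^T\ip{w}{x_t}-L^* .
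\]
Let $\bar\Gamma(\eta)$ be a known upper bound on $\Gamma(\eta)$ over all sequences of length $T$ from $\mathcal X$. Throughout this section, $\eta_l=2^{l-L}\eta$ with $\eta\le1/8$.

\begin{theorem}[\textbf{Inverse gap weighting}]\label{thm:sq}
Let $L\ge1+\log_2T$. Run SquareCB with the network \eqref{eq:net} as its regression oracle, trained by \eqref{eq:upd} or as in Theorem~\ref{thm:bp}. Under Assumption~\ref{as}, with probability at least $1-\delta$,
\[
\Reg(T)\le4\sqrt{KT\big(B^2/\eta+48\bar\Gamma(\eta)+2\big)}+8\sqrt{KT\log(2/\delta)} .
\]
\end{theorem}

The network also measures its own uncertainty. Its gradient norm
\[
g(x)=(x^\top Px)^{1/2}=\Big(\sum_l\eta_l\|h_{l-1}(x)\|^2\Big)^{1/2}
\]
comes from the forward pass, and Algorithm~\ref{alg} uses it as a confidence width.

\begin{algorithm}[h]
\caption{Optimism with the gradient norm}\label{alg}
\begin{algorithmic}[1]
\State Fix $\beta$ and $\nu\in(0,1]$. Set $W_l=I$ and $v_l=0$ for all $l$.
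\For{$t=1,\dots,T$}
\State Choose the offered $x_t$ that minimizes $f_L(x)-\beta g(x)$, and observe $y_t$.
\State Set $1/\mu_t=\min\{1,\max\{\nu,\ f_L(x_t)+2\beta g(x_t)\}\}$.
\State Apply \eqref{eq:upd} to $(x_t,y_t)$ with rates $\mu_t\eta_l$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}[\textbf{First-order regret}]\label{thm:ucb}
Let $L\ge1+\log_2(T/\nu)$, $A=1+6\bar\Gamma(\eta/\nu)$ and $\beta^2=B^2/\eta+7A+32\log(1/\delta)$. Under Assumption~\ref{as}, with probability at least $1-\delta$, Algorithm~\ref{alg} satisfies $|f_L(x)-\ip{w}{x}|\le\beta g(x)$ for all $x$ in all rounds, and
\[
\Reg(T)\le2\beta\sqrt{A\,(L^*+\nu T)}+10\beta^2A .
\]
\end{theorem}

\begin{remark}
In dimension $d$ with $B=O(1)$, Theorem~\ref{thm:sq} gives $\tilde O(\sqrt{KdT})$. Theorem~\ref{thm:ucb} with $\nu=1/T$ gives $\tilde O(d\sqrt{L^*}+d^2)$ for any number of arms. With $\nu=1$ the rates are constant, and the proof gives $\Reg(T)\le2\beta\sqrt{AT}$, which has the form of the NeuralUCB bound \cite{nucb}.
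\end{remark}

\section{Related Work}

\textbf{Online Regression and Contextual Bandits:} The one-layer case of our energy identity is the classical analysis of the least-mean-squares rule \cite{clw,hsk}. Cascades of such filters appear in signal processing \cite{pv}, and stagewise fitting of residuals appears in online boosting \cite{bhkl}. In our cascade the input of each stage is the vector of residuals of all linear targets, and this is what produces the logarithmic bound. Work on cheaper Newton methods reduces the cost of the matrix or of the projection, but keeps an explicit preconditioner \cite{luo,mg,light}. Theorem~\ref{thm:ucb} follows the usual argument for optimism \cite{aps}. Its weights $\mu_t$ are modelled on the variance- and uncertainty-aware weights of \cite{zg}.

\textbf{Overparameterized Models:} Arora, Cohen and Hazan \cite{ach} showed that depth acts as a preconditioner in linear networks and can accelerate training. Reparametrized gradient descent can imitate mirror descent \cite{amid,glh}. Gradient descent on a specially wired network can emulate any efficient learner on i.i.d.\ samples \cite{as}. Our network is an ordinary residual stack, and our guarantees hold on every sequence. Losses at intermediate layers come from \cite{dsn}, and simultaneous layerwise training from \cite{dgl}. A single layer $W_l$ under \eqref{eq:upd} is a novelty filter in the spirit of \cite{ko}, and a linear form of random network distillation \cite{rnd}.

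The closest mechanism we know is GD++ \cite{vo,vlad}, in which the layers of a linear transformer successively whiten a dataset. There each layer has access to the whole dataset. Here each example is seen once, while all the lower layers keep changing.

\section{Conclusion}

Gradient descent on a randomly perturbed network can have logarithmic regret. This is impossible in the lazy regime, and logarithmic depth suffices for it. The same training makes the gradient norm a valid confidence width, which gives $\sqrt T$ and first-order bandit guarantees without an explicit covariance matrix. We leave open whether backpropagation with equal loss weights can achieve logarithmic regret, and whether Theorem~\ref{thm:ric} holds at a depth independent of the dimension.

\appendix

\section{Lower Bounds for Lazy Training (Proof of Theorem~\ref{thm:lazy})}

\textbf{Part (a).} Let $\kappa_t=\eta_tk(1,1)$ and $n=\lfloor\sqrt T\rfloor$. Split the first $n^2$ rounds into $n$ blocks of length $n$.

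Suppose some block has $\sum\kappa_t\le1/2$. Present $(x,y)=(0,0)$ before this block and $(1,1)$ from its start onward. The comparator $w=1$ has no loss. During the block $0\le F_t(1)\le1/2$, so the regret is at least $n/4$.

Otherwise $\sum_t\min\{\kappa_t,1\}\ge n/2$. Present $x_t=1$ and $y_t\in\{\pm1\}$ with $y_tF_t(1)\le0$. Put $p_t=\min\{|F_t(1)|,1\}$. The regret against $w=0$ is at least $2\sum_{t\le T}p_t$. Since $|F_{t+1}(1)-F_t(1)|\ge\kappa_t$, we have $p_t+p_{t+1}\ge\min\{\kappa_t,1\}$. The regret is therefore at least $n/2-1$.

\textbf{Part (b).} Let $q$ be the least eigenvalue of $Q$, and let $w$ be a corresponding eigenvector of norm $1/2$. Write $F_t(x)=\ip{w+e_t}{x}$ and $\Psi_t=q\,e_t^\top Q^{-1}e_t$. Then $\Psi_1=1/4$ and $\Psi_t\le\|e_t\|^2$.

Let $\alpha=cT^{-1/4}$ for a small constant $c\le1/4$. If $\|e_t\|\ge\alpha$, choose a unit vector $x_t$ with $\ip{e_t}{x_t}=\alpha$. Otherwise choose $x_t=0$. Draw $y_t\in\{\pm1\}$ with mean $\ip{w}{x_t}$.

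In a round with $x_t\ne0$, the residual $r=y_t-F_t(x_t)$ satisfies $1/4\le|r|\le2$. Conditionally, $\E r=-\alpha$ and $\E r^2\ge3/4$. With $s=q\eta_t$, the update $e_{t+1}=e_t+\eta_trQx_t$ gives
\[
\Psi_{t+1}-\Psi_t\ge2s\alpha r+s^2r^2 .
\]
If $s\ge8\alpha$, the right side is nonnegative. If $s<8\alpha$, its absolute value is at most $288\alpha^2$, and its conditional mean is at least $-2s\alpha^2+\frac34s^2\ge-\frac43\alpha^4$.

Thus $\Psi_t$ is at least $\frac14-\frac43c^4$ plus a martingale of total variance at most $288^2c^4$. For small $c$, Kolmogorov's maximal inequality gives $\min_t\Psi_t\ge1/8\ge\alpha^2$ with probability at least $1/2$. On that event every $x_t$ is nonzero. The expected regret is $\E\sum_t\ip{e_t}{x_t}^2\ge T\alpha^2/2$. \qed

\section{Preliminaries for the Technical Analysis}\label{app:pre}

In a given round, put $a_l=\eta_l\|h_{l-1}\|^2$ and $a=\sum_la_l=x^\top Px$. Call the round \emph{stable} if
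\begin{equation}\label{eq:stable}
a\le\tfrac14\qquad\text{and}\qquad\sum_{l}(L-l)\,a_l\le\tfrac12 .
\end{equation}
The update of $W_l$ is $W_l\leftarrow W_l(I-\eta_lh_{l-1}h_{l-1}^\top)$. It does not involve the labels, and it preserves $\|W_l\|\le1$ whenever $a_l\le1$.

By induction, if all $\eta_l\le1$ and all $\|x_t\|\le1$, then $\|W_l\|\le1$, $\|h_l\|\le1$ and $a_l\le\eta_l$ throughout. With the rates of Theorem~\ref{thm:main}, both sums in \eqref{eq:stable} are then at most $2\eta$, so every round is stable.

Lemmas~\ref{lem:energy} and~\ref{lem:lev} use only stability. They allow arbitrary inputs and arbitrary real labels.

\subsection{An Energy Inequality}

For $u\in\R^m$, let $v_l^u=(I-W_l^\top)u$. Then $\ip{v_l^u}{h_{l-1}}=\ip{u}{h_{l-1}-h_l}$, so
\begin{equation}\label{eq:shadow}
\ip{u}{x}-\sum_{j\le l}\ip{v_j^u}{h_{j-1}}=\ip{u}{h_l}.
\end{equation}
The vector $v_l^u$ starts at zero, and \eqref{eq:upd} changes it by $\eta_l\ip{u}{h_l}h_{l-1}$. Hence the $v_l^u$ are exactly the read-out weights that \eqref{eq:upd} produces from the labels $\ip{u}{x_t}$. For those labels, $r_l=\ip{u}{h_l}$.

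Fix $w$ and a depth $n\le L$. Define
\[
e_l=v_l-v_l^w\quad(l<n),\qquad e_n=v_n-w,\qquad\Phi=\sum_{l\le n}\frac{\|e_l\|^2}{\eta_l}.
\]
Initially $\Phi_1=\|w\|^2/\eta_n$.

\begin{lemma}\label{lem:energy}
In a stable round,
\[
\Phi_{t+1}-\Phi_t\le(y-\ip{w}{x})^2-(1-2a)\,r_n^2 .
\]
Also, for $n=L$ and every input $x$, we have $|f_L(x)-\ip{w}{x}|\le\sqrt{\Phi\cdot x^\top Px}$.
\end{lemma}

\begin{proof}
Put $s_l=\ip{e_l}{h_{l-1}}$, $\xi_0=y-\ip{w}{x}$ and $\xi_l=\xi_{l-1}-s_l$. By \eqref{eq:shadow},
\[
\xi_l=r_l-\ip{w}{h_l}\quad(l<n),\qquad\xi_n=r_n .
\]
In both cases the update adds $\eta_l\xi_lh_{l-1}$ to $e_l$. Since $2s_l\xi_l=\xi_{l-1}^2-\xi_l^2-s_l^2$,
\[
\Phi_{t+1}-\Phi_t=\sum_{l\le n}(2s_l\xi_l+a_l\xi_l^2)=\xi_0^2-r_n^2-\sum_{l\le n}s_l^2+\sum_{l\le n}a_l\xi_l^2 .
\]
Now $\xi_l=r_n+\sum_{l<j\le n}s_j$, so $\xi_l^2\le2r_n^2+2(n-l)\sum_js_j^2$. By \eqref{eq:stable}, $\sum_la_l\xi_l^2\le2ar_n^2+\sum_js_j^2$. This proves the first claim.

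For the second, $\xi_L=r_L$ says that $f_L(x)-\ip{w}{x}=\sum_l\ip{e_l}{h_{l-1}(x)}$, for any $x$. Apply Cauchy--Schwarz with weights $\eta_l$.
\end{proof}

\subsection{The Sum of Squared Gradient Norms}

\begin{lemma}\label{lem:lev}
Suppose that $\eta_l=\eta\rho^{\,l-L}$ and that all rounds are stable. Then
\[
\sum_tx_t^\top P_tx_t\le\eta_1\tr V+2\rho\sum_{l=1}^{L-1}\tr\big[\eta_lV(I+\eta_lV)^{-1}\big].
\]
For $\rho=2$ the right side is at most $\eta_1\tr V+6\,\Gamma(\eta)$.
\end{lemma}

\begin{proof}
Sum Lemma~\ref{lem:energy} over the rounds, for the labels $\ip{u}{x_t}$. Since $1-2a\ge1/2$ and $w$ is arbitrary,
\[
\frac12\sum_t\ip{u}{h_n}^2\le\min_w\Big[(u-w)^\top V(u-w)+\frac{\|w\|^2}{\eta_n}\Big]=u^\top V(I+\eta_nV)^{-1}u .
\]
Summing over an orthonormal basis of vectors $u$ gives $\sum_t\|h_n\|^2\le2\tr[V(I+\eta_nV)^{-1}]$. Multiply by $\eta_{n+1}=\rho\eta_n$, sum over $1\le n<L$, and add $\eta_1\sum_t\|h_0\|^2=\eta_1\tr V$.

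For the last claim, concavity gives $\log(1+p)\ge p\log2$ on $[0,1]$. With $p=z/(1+z)$ this reads
\[
\frac{z}{1+z}\log2\le\log(1+2z)-\log(1+z).
\]
Apply it to each eigenvalue $z$ of $\eta_lV$. The sum over $l$ telescopes to at most $\Gamma(\eta)/\log2$, and $4/\log2<6$.
\end{proof}

\subsection{The End-to-End Update}

Let $z_l=(h_l,r_l)\in\R^{m+1}$, so that $z_0=(x,y)$ and $\cL_l=\frac12\|z_l\|^2$. Let $\Pi$ delete the last coordinate. Let $\Theta_l$ be the matrix $W_l-I$ with the extra row $-v_l^\top$. Then $z_l=(I+\Theta_l\Pi)z_{l-1}$, and \eqref{eq:upd} reads $\Theta_l\leftarrow\Theta_l-\eta_lz_lh_{l-1}^\top$.

Put $D_l=\eta_lM_{l-1}^\top M_{l-1}$, so that $P=\sum_lD_l$ and $a_l=x^\top D_lx$. Define
\[
k_0=0,\qquad k_l=(1-a_l)k_{l-1}+D_lx .
\]
A prime denotes the value after the update.

\begin{lemma}\label{lem:e2e}
We have $M_l'=M_l(I-xk_l^\top)$. The vector $w_t$ with $f_L(x)=\ip{w_t}{x}$ changes by $r_Lk_L$.
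\end{lemma}

\begin{proof}
Let $Z_l=(I+\Theta_l\Pi)\cdots(I+\Theta_1\Pi)$, so that $\Pi Z_l=M_l\Pi$. We show $Z_l'=Z_l(I-z_0k_l^\top\Pi)$ by induction on $l$. The update gives
\[
I+\Theta_l'\Pi=(I+\Theta_l\Pi)(I-\eta_lz_{l-1}h_{l-1}^\top\Pi).
\]
Since $z_{l-1}=Z_{l-1}z_0$ and $\eta_lh_{l-1}^\top\Pi Z_{l-1}=(D_lx)^\top\Pi$, the induction hypothesis yields
\[
Z_l'=Z_l\big(I-z_0(D_lx)^\top\Pi\big)\big(I-z_0k_{l-1}^\top\Pi\big)=Z_l(I-z_0k_l^\top\Pi).
\]
The first $m$ rows give the first claim. The last row of $Z_L$ is $(-w_t^\top,1)$, which gives the second.
\end{proof}

\section{Proof of Claims for Neural Online Regression}\label{app:reg}

\subsection{Regret Bound (Proof of Theorem~\ref{thm:main})}

Clipping gives $(y-\hat y)^2\le\min\{r_L^2,4\}\le(1-2a)r_L^2+8a$. Summing Lemma~\ref{lem:energy} with $n=L$, we obtain
\[
R(T;w)\le\frac{\|w\|^2}{\eta}+8\sum_tx_t^\top P_tx_t .
\]
Now apply Lemma~\ref{lem:lev} with $\tr V\le T$.

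In (a), $8\eta_1T\le8\eta\le1$, and the claim follows. In (b), each trace is at most $d$, and $8\eta_1T=8T\rho^{-L}\le\rho$. So the regret is at most $\rho(\|w\|^2+1+16(L-1)d)$. \qed

\subsection{Backpropagation (Proof of Theorem~\ref{thm:bp})}

Run both rules on the same sequence, and mark backpropagation with tildes. Its update is
\[
\tilde\Theta_l\leftarrow\tilde\Theta_l-\eta_l\big(\tilde z_l\tilde h_{l-1}^\top+E_l\big),\qquad E_l=\sum_{j>l}\gamma^{j-l}J_{l,j}^\top\tilde z_j\tilde h_{l-1}^\top ,
\]
where $J_{l,j}=(I+\tilde\Theta_j\Pi)\cdots(I+\tilde\Theta_{l+1}\Pi)$.

Under \eqref{eq:upd}, Lemma~\ref{lem:energy} with $w=0$ gives $\|v_l\|\le\sqrt T$. With $\Lambda=5L\sqrt T$, it follows that $\|\Theta_l\|+2\le\Lambda$ and $\|z_l\|+1\le\Lambda$. Let $N=20T\Lambda^2=500L^2T^2$, so that $\gamma N^L\le1/(4T)$. We prove by induction on $t\le T$ that, for all $l$,
\begin{equation}\label{eq:close}
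\|\tilde\Theta_l-\Theta_l\|\le8(t-1)\Lambda^2\gamma N^{l-1},\qquad\|\tilde z_l-z_l\|\le\gamma N^l .
\end{equation}

The first bound holds at $t=1$. Assume it in round $t$. Then $\|\tilde\Theta_l-\Theta_l\|\le\frac25\gamma N^l\le1$ and $\|I+\tilde\Theta_l\Pi\|\le\Lambda$. The identity
\begin{equation}\label{eq:zdiff}
\tilde z_l-z_l=(I+\tilde\Theta_l\Pi)(\tilde z_{l-1}-z_{l-1})+(\tilde\Theta_l-\Theta_l)h_{l-1}
\end{equation}
gives the second bound by induction on $l$, because $\Lambda\le\frac35N$. In particular $\|\tilde z_j\|\le\Lambda$ and $\|\tilde h_j\|\le2$. Since $\gamma\Lambda\le1/2$, we get $\|E_l\|\le4\gamma\Lambda^2$.

Subtract the two updates and use \eqref{eq:zdiff}:
\begin{align*}
\tilde\Theta_l'-\Theta_l'={}&(\tilde\Theta_l-\Theta_l)(I-\eta_lh_{l-1}h_{l-1}^\top)\\
&-\eta_l\Big[(I+\tilde\Theta_l\Pi)(\tilde z_{l-1}-z_{l-1})h_{l-1}^\top+\tilde z_l(\tilde h_{l-1}-h_{l-1})^\top+E_l\Big].
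\end{align*}
The factor $I-\eta_lh_{l-1}h_{l-1}^\top$ is a contraction. The bracket has norm at most $2\Lambda\gamma N^{l-1}+4\gamma\Lambda^2\le8\Lambda^2\gamma N^{l-1}$. This proves the first bound of \eqref{eq:close} in round $t+1$.

The predictions thus differ by at most $\gamma N^L\le1/(4T)$. The square loss is $4$-Lipschitz on $[-1,1]$, so the total losses differ by at most $1$. \qed

\subsection{ReLU Blocks (Proof of Theorem~\ref{thm:relu})}

The map $\psi_l$ is positively homogeneous, and it satisfies
\[
\|\psi_l(h)\|=\|h\|,\qquad\ip{(G_lw,-G_lw)}{\psi_l(h)}=\ip{w}{h}.
\]
Repeat the proof of Lemma~\ref{lem:energy} with $\psi_l(h_{l-1})$ as the input of layer $l$, with $v_l^u=-U_l^\top u$, and with $e_n=v_n-(G_nw,-G_nw)$. The energy inequality is unchanged, except that now $\Phi_1=2\|w\|^2/\eta_n$. Hence Lemma~\ref{lem:lev} holds with its second term doubled.

By homogeneity, a step with rates $\mu\eta_l$ on $(x,y)$ equals a step with rates $\eta_l$ on $(\sqrt\mu x,\sqrt\mu y)$. The rescaled rounds are stable because $\mu a\le1/(4L)$. Since $\mu\le1$, the two lemmas give
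\[
\sum_t\mu(1-2\mu a)r_L^2\le\sum_t(y_t-\ip{w}{x_t})^2+\frac{2\|w\|^2}{\eta},\qquad\sum_t\mu a\le\frac18+12\,\Gamma(\eta).
\]
In every round,
\[
(y-\hat y)^2\le\mu(1-2\mu a)r_L^2+16L\mu a .
\]
For $\mu=1$ this follows from the clipping bound above. For $\mu<1$ the last term equals $4$. Summing over the rounds proves the theorem. \qed

\subsection{The Depth Exponent (Proof of Theorem~\ref{thm:depth})}

By Lemma~\ref{lem:e2e}, the output follows $w_{t+1}=w_t+\kappa_t(y_t-w_t)$, where $\kappa_t=1-\prod_l(1-a_l)$ and $a_l=\eta_lM_{l-1}^2$. The scalars $M_l\in[0,1]$ are deterministic and nonincreasing in $t$, and so is $\kappa_t$. Also $\max_la_l\le\kappa_t\le\sum_l\eta_l$ and $w_t\in[-1,1]$.

The expected regret is $\sum_tu_t$, where $u_t=\E(w_t-\frac12)^2$ satisfies
\[
u_1=\tfrac14,\qquad u_{t+1}=(1-\kappa_t)^2u_t+\tfrac34\kappa_t^2 .
\]
By induction $u_t\ge\kappa_t/4$, since $(1-\kappa)^2\kappa/4+3\kappa^2/4\ge\kappa/4$.

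Let $b_l=\max\{1/T,\eta_1,\dots,\eta_l\}$, with $b_0=1/T$. For each $l$, at least $1/(2Lb_l)$ rounds $t\le T$ satisfy $t-1\le1/(2Lb_l)$.

If $t-1\le1/(2Lb_{l-1})$, then $M_{l-1}\ge1-(t-1)Lb_{l-1}\ge1/2$, so $u_t\ge\eta_l/16$. If $t-1\le1/(2Lb_L)$, then $u_t\ge\frac14\prod_{s<t}(1-\kappa_s)^2\ge1/16$. Therefore
\[
\sum_tu_t\ge\frac1{32L}\max\Big\{\frac{\eta_1}{b_0},\dots,\frac{\eta_L}{b_{L-1}},\frac1{b_L}\Big\}.
\]
The $L+1$ ratios $b_1/b_0,\dots,b_L/b_{L-1},1/b_L$ have product $T$. One of them is at least $T^{1/(L+1)}>1$. If it is $b_l/b_{l-1}$, then $b_l=\eta_l$. In either case the maximum is at least $T^{1/(L+1)}$. \qed

\subsection{Posterior Tracking (Proof of Theorem~\ref{thm:ric})}

\textbf{Step 1: an exact recursion.} By Lemma~\ref{lem:e2e}, $D_l'=(I-k_{l-1}x^\top)D_l(I-xk_{l-1}^\top)$. Put $d_l=k_l-k_{l-1}=D_lx-a_lk_{l-1}$. Expanding gives
\[
D_l'-D_l=-(k_lk_l^\top-k_{l-1}k_{l-1}^\top)-a_lk_{l-1}k_{l-1}^\top+d_ld_l^\top .
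\]
Summing over the layers,
\begin{equation}\label{eq:ric}
P'=P-k_Lk_L^\top-\sum_la_lk_{l-1}k_{l-1}^\top+\sum_ld_ld_l^\top .
\end{equation}

\textbf{Step 2: comparison with the Riccati map.} Define
\[
\mathcal R(P)=(P^{-1}+xx^\top)^{-1}=P-\frac{Pxx^\top P}{1+a},
\]
and write $|u|=\|P^{-1/2}u\|$. Note that $P\succeq\eta_1I$, that $|Px|^2=a$, and that $a\le\tau\le\omega$.

Unrolling the recursion for $k_l$ gives $k_l=\sum_{j\le l}c_{j,l}D_jx$, where $c_{j,l}=\prod_{j<i\le l}(1-a_i)\in[1-a,1]$. With Lemma~\ref{lem:e2e}, this proves the claim about $w_t$ for $C_t=\sum_jc_{j,L}D_j$. It also gives
\[
|k_l|^2\le a,\qquad|k_L-Px|\le a^{3/2}.
\]
Since each $W_j$ is a contraction, $M_j^\top M_j$ is nonincreasing in $j$. Hence $D_l\preceq(\eta_l/\tau_l)P$ and $|D_lx|^2\le(\eta_l/\tau_l)a_l$. It follows that
\[
\sum_l|d_l|^2\le2(\eta_1+\omega a)+2a^3 .
\]
After conjugation by $P^{-1/2}$, the matrix $k_Lk_L^\top-Pxx^\top P/(1+a)$ has norm at most $3a^2$, and the middle sum in \eqref{eq:ric} has norm at most $a^2$. Therefore
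\[
\big\|P^{-1/2}(P'-\mathcal R(P))P^{-1/2}\big\|\le6a^2+2\omega a+2\eta_1\le8\omega a+\frac{2\omega}T .
\]
We have $\mathcal R(P)\succeq P/2$, and $1-z\ge e^{-2z}$ on $[0,\frac12]$. So, with $\epsilon_t=32\omega a+8\omega/T$,
\[
e^{-\epsilon_t}\mathcal R(P)\preceq P'\preceq e^{\epsilon_t}\mathcal R(P).
\]

\textbf{Step 3: the errors add.} If $P\preceq c\Sigma$ with $c\ge1$, then $\mathcal R(P)\preceq c\,\mathcal R(\Sigma)$, and likewise with $P$ and $\Sigma$ exchanged. Also $P_1=\Sigma_1$ and $\Sigma_{t+1}=\mathcal R(\Sigma_t)$. So $P_t$ and $\Sigma_t$ agree within the factor $\exp(\sum_{s<t}\epsilon_s)$.

While this factor is at most $2$,
\[
x_t^\top P_tx_t\le2x_t^\top\Sigma_tx_t\le4\log(1+x_t^\top\Sigma_tx_t).
\]
These logarithms sum to $\Gamma(\tau)$ by the matrix determinant lemma. Hence $\sum_{s\le t}\epsilon_s\le128\,\omega(\Gamma(\tau)+1)<\log2$, which closes the induction on $t$. \qed

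\section{Proof of Results for Contextual Bandits}

\subsection{Proof of Theorem~\ref{thm:sq}}

We use \cite[Theorem~1]{fr}. Suppose that losses lie in $[0,1]$, that the mean loss function belongs to a class $\mathcal F$, and that an oracle has square-loss regret at most $R$ against $\mathcal F$ on every sequence. Then SquareCB, suitably tuned, has regret at most $4\sqrt{KTR}+8\sqrt{KT\log(2/\delta)}$ with probability at least $1-\delta$.

Clipping our predictions to $[0,1]$ can only lower their loss. By Theorems~\ref{thm:main}(a) and~\ref{thm:bp}, we may take $R=B^2/\eta+48\bar\Gamma(\eta)+2$. \qed

\subsection{Proof of Theorem~\ref{thm:ucb}}

Round $t$ is an unweighted round on $(\sqrt\mu x_t,\sqrt\mu y_t)$, where $1\le\mu\le1/\nu$. Let $\Phi$ be the potential of Lemma~\ref{lem:energy} for the true $w$ and $n=L$. Let $t^*$ be the first $t\le T+1$ with $\Phi_t>\beta^2$, or $\infty$ if there is none. In rounds $t<t^*$, that lemma gives $|f_L(x)-\ip{w}{x}|\le\beta g(x)$ for all $x$. In such a round, write
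\[
p=\ip{w}{x_t},\quad\xi=y_t-p,\quad\Delta=f_L(x_t)-p,\quad g=g(x_t),\quad\bar a=\mu g^2 .
\]
Note that $\beta\ge2$.

\textbf{Step 1: the rounds before $t^*$ are stable.} Assume that the earlier rounds were stable. Then $\|W_l\|\le1$, so the unscaled input has $a_l\le\eta_l$ and $g\le1/2$. If $\mu=1$, the round is stable as in Appendix~\ref{app:pre}.

If $\mu>1$, then $1/\mu\ge f_L(x_t)+2\beta g\ge p+\beta g$. Hence
\begin{equation}\label{eq:mu}
\mu p\le1,\qquad\mu|\Delta|\le\mu\beta g\le1 .
\end{equation}
So $\bar a\le g/\beta\le1/4$. By Cauchy--Schwarz,
\[
\mu\sum_l(L-l)a_l\le\mu g\Big(\sum_l(L-l)^2\eta_l\Big)^{1/2}\le\frac{\sqrt{6\eta}}{\beta}\le\frac12 .
\]
The rescaled round is therefore stable. Lemma~\ref{lem:lev}, applied to the rescaled rounds before $t^*$, gives
\[
\sum_{t<t^*}\bar a\le\eta_1T/\nu+6\bar\Gamma(\eta/\nu)\le A .
\]

\textbf{Step 2: the potential stays small.} Here $r_L=\xi-\Delta$, so $r_L^2\le3\xi^2+\frac32\Delta^2$. Lemma~\ref{lem:energy} and $\bar a\le1/4$ give
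\[
\Phi_{t+1}-\Phi_t\le\mu\big(\xi^2-r_L^2+2\bar ar_L^2\big)\le X-\tfrac14\mu\Delta^2,\qquad X=2\mu\xi\Delta+6\bar a\mu\xi^2 .
\]
We claim that, given the past and $x_t$,
\begin{equation}\label{eq:mgf}
\E e^{X/32}\le\exp\Big(\frac{7\bar a+\mu\Delta^2/4}{32}\Big).
\end{equation}
If $\mu=1$, this follows from $\xi^2\le1$ and Hoeffding's lemma.

If $\mu>1$, then \eqref{eq:mu} gives $\mu\E\xi^2\le\mu p\le1$ and $\bar a\mu\le\beta^{-2}\le1/4$. Hence
\[
|X|\le4,\qquad\E X\le6\bar a,\qquad\E X^2\le8\mu\Delta^2+18\bar a .
\]
Now \eqref{eq:mgf} follows from $e^z\le1+z+z^2$ for $|z|\le1$.

Thus $\exp\big((\Phi_t-\Phi_1-7\sum_{s<t}\bar a_s)/32\big)$, stopped at $t^*$, is a supermartingale. By Ville's inequality, it stays below $1/\delta$ with probability at least $1-\delta$. On that event a finite $t^*$ would satisfy
\[
\Phi_{t^*}\le B^2/\eta+7A+32\log(1/\delta)=\beta^2,
\]
a contradiction. So $t^*=\infty$, and the confidence bound holds in all rounds.

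\textbf{Step 3: bounding the regret.} Let $p^*=\min_i\ip{w}{x_{t,i}}$. By the choice of $x_t$, we have $p-p^*\le2\beta g$. So $\Reg(T)\le2J$, where $J=\beta\sum_tg$. Moreover,
\[
1/\mu\le\nu+p+3\beta g\le\nu+p^*+5\beta g .
\]
By Cauchy--Schwarz,
\[
J^2\le\beta^2\Big(\sum_t\bar a\Big)\Big(\sum_t\frac1\mu\Big)\le\beta^2A\,(\nu T+L^*+5J).
\]
Hence $J\le\beta\sqrt{A(L^*+\nu T)}+5\beta^2A$, which proves the theorem. When $\nu=1$ we have $\mu=1$ in every round, and the first inequality gives $J\le\beta\sqrt{AT}$. \qed

\end{document}
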